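# A Short Proof of the Generalization Bound for On-line Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cesa-Bianchi, Conconi and Gentile that penalized risk estimation extracts, from the run of any on-line algorithm, a hypothesis whose risk is not much larger than the average on-line loss. The proof rests on one observation: in a shuffled sample, the empirical risk of a hypothesis on the unseen examples is the conditional mean of its next loss. The assumptions and the selection rule are unchanged, and the constant in the bound drops from 5 to 3.

## 1 Introduction

An on-line algorithm run on $t$ i.i.d. examples produces a sequence of hypotheses and a cumulative loss $M$. One would like to obtain from this run a single hypothesis with risk at most about $M/t$. Littlestone [9] tested the hypotheses on a separate validation set. Blum, Kalai and Langford [3] showed that $M/t$ itself estimates the risk of a hypothesis drawn at random from the run. For convex losses, Jensen's inequality immediately passes such a bound to the average hypothesis [4, Theorem 2].

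The main theorem of Cesa-Bianchi, Conconi and Gentile [4, Theorem 3] requires neither convexity nor a validation set. Each hypothesis is scored by its empirical risk on the examples it has not seen, plus a penalty. For losses in $[0,1]$, with probability at least $1-\delta$, the hypothesis with the lowest score has risk at most

$$\frac Mt+5\sqrt{\frac1t\ln\frac{2(t+1)}{\delta}}.$$

Their proof uses three lemmas: an oracle inequality against the best penalized true risk, a bound on that benchmark by averaging, and a martingale bound relating the true risks to $M$. The later proofs known to us follow the same plan. They include the journal version of [4], the textbook treatment [10], the Bernstein-type refinement [5], and the extension to pairwise losses [13]. All of them pass from the risk of the selected hypothesis to the scores, then back to true risks, and only then to $M$.

In this paper we go from the scores directly to $M$ (Lemma 1). No oracle inequality is needed, and the theorem reduces to the fact that a minimum is at most an average (Theorem 2).

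The observation behind Lemma 1 is classical in sampling without replacement: the conditional mean of the next draw is the mean of what remains. It underlies Serfling's martingale [11], and it has been used for on-line optimization in random order by Agrawal and Devanur [1] and by Shamir [12, proof of Lemma 1]. The selection rule, its reading as an upper confidence bound, and the averaging of the penalties come from [4]. Our contribution is to recognize the empirical risks of [4] as these conditional means, and to shorten the proof accordingly.

## 2 Preliminaries and notation

Let $Z_1,\dots,Z_t$ be i.i.d. copies of an example $Z=(X,Y)$. A hypothesis $h$ maps instances to predictions, and $\ell$ is an arbitrary loss function with values in $[0,1]$. For $z=(x,y)$ we abbreviate $\ell(h(x),y)$ to $\ell(h,z)$. The *risk* of $h$ is $\mathrm{er}(h)=\mathbb E[\ell(h,Z)]$. All maps are assumed measurable.

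An *on-line algorithm* produces hypotheses $H_0,\dots,H_t$, where $H_i$ is a function of $Z_1,\dots,Z_i$. Its cumulative loss, and the empirical risk of $H_i$ on the unseen examples, are

$$M=\sum_{i=0}^{t-1}\ell(H_i,Z_{i+1}),\qquad \widehat e_i=\frac1{t-i}\sum_{j=i+1}^{t}\ell(H_i,Z_j)\quad(0\le i<t).$$

Our only tool is the Hoeffding-Azuma inequality [8, 2], in the following standard form (see [6, Lemma A.7]). If $W_1,\dots,W_n$ take values in $[0,1]$ and are adapted to a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$, then for every $0<\eta<1$,

$$\mathbb P\left(\frac1n\sum_{j=1}^n\mathbb E[W_j\mid\mathcal G_{j-1}]>\frac1n\sum_{j=1}^nW_j+\sqrt{\frac1{2n}\ln\frac1\eta}\right)\le\eta.\tag{1}$$

For independent variables this is Hoeffding's inequality. We first use it with the $\widehat e_i$ in the role of the conditional means.

**Lemma 1** *For every on-line algorithm and every $0<\eta<1$, with probability at least $1-\eta$,*

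$$\frac1t\sum_{i=0}^{t-1}\widehat e_i\le\frac Mt+\sqrt{\frac1{2t}\ln\frac1\eta}.$$

*Proof.* An independent uniform shuffle does not change the law of an i.i.d. sample. It therefore suffices to prove the claim when the algorithm is run on $z_{\pi(1)},\dots,z_{\pi(t)}$, where $z_1,\dots,z_t$ are arbitrary fixed examples and $\pi$ is a uniform random permutation. Given $\pi(1),\dots,\pi(i)$, the hypothesis $H_i$ is fixed and $\pi(i+1)$ is uniform on the $t-i$ unused indices. Hence

$$\mathbb E\big[\ell(H_i,z_{\pi(i+1)})\mid\pi(1),\dots,\pi(i)\big]=\widehat e_i.\tag{2}$$

Now apply (1) to the losses $W_{i+1}=\ell(H_i,z_{\pi(i+1)})$, whose sum is $M$. $\square$

## 3 Penalized risk estimation for general losses

Fix $0<\delta\le1$. The penalty used in [4, Theorem 3], denoted there by $c_{\delta/2}$, is

$$c(k)=\sqrt{\frac1{2k}\ln\frac{2t(t+1)}\delta}.$$

The selected hypothesis $\widehat H$ is the $H_i$ that minimizes $\widehat e_i+c(t-i)$ over $0\le i<t$, with ties broken arbitrarily.

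**Theorem 2** *For every on-line algorithm, every $t\ge1$ and every $0<\delta\le1$,*

$$\mathbb P\left(\mathrm{er}(\widehat H)>\frac Mt+3\sqrt{\frac1t\ln\frac{2(t+1)}\delta}\right)\le\delta.$$

*Proof.* Put $\Lambda=\ln\frac{2(t+1)}\delta$, so that $c(k)\le\sqrt{\Lambda/k}$ and $\ln\frac2\delta\le\Lambda$.

Given $Z_1,\dots,Z_i$, the quantity $\widehat e_i$ is an average of $t-i$ independent losses with mean $\mathrm{er}(H_i)$. By (1), the inequality $\mathrm{er}(H_i)\le\widehat e_i+c(t-i)$ fails with probability at most $\frac{\delta}{2t(t+1)}$. So with probability at least $1-\delta$, all $t$ of these inequalities hold together with that of Lemma 1 for $\eta=\delta/2$. In that case

$$\mathrm{er}(\widehat H)\;\le\;\min_{0\le i<t}\big(\widehat e_i+c(t-i)\big)\;\le\;\frac1t\sum_{i=0}^{t-1}\widehat e_i+\frac1t\sum_{k=1}^tc(k)\;\le\;\frac Mt+\sqrt{\frac\Lambda{2t}}+2\sqrt{\frac\Lambda t},$$

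where the last step uses $\sum_{k=1}^tk^{-1/2}\le2\sqrt t$. Finally, $2+1/\sqrt2<3$. $\square$

To see what has been removed, consider the earlier argument in its most economical form. The case analysis in [4, Lemma 4] can routinely be replaced by a two-sided confidence event. Even then, three probabilistic estimates remain:

1. No $\widehat e_i$ is much smaller than $\mathrm{er}(H_i)$.
2. No $\widehat e_i$ is much larger than $\mathrm{er}(H_i)$.
3. The average of the $\mathrm{er}(H_i)$ is not much larger than $M/t$.

The second estimate brings in the true risks only for the third to take them out again. Identity (2) lets a single application of (1) do the work of both, with the deviation term that the third alone would incur. The second estimate is also the reason the earlier proof pays the average penalty twice, so dropping it is what gives the smaller constant.

## 4 Applications

Any bound on $M$ that holds for all sequences can be substituted into Theorem 2. As in [4], take the $p$-norm Perceptron with $p\ge2$, the 0-1 loss, labels in $\{-1,+1\}$, and instances satisfying $\|\boldsymbol x\|_p\le1$. For $\gamma>0$ and $\|\boldsymbol u\|_{p/(p-1)}\le1$, let

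$$D=\sum_{i=1}^t\max\{0,\,1-Y_i\,\boldsymbol u\cdot X_i/\gamma\}.$$

Gentile's mistake bound [7] states that $M\le D+(p-1)/\gamma^2+\sqrt{(p-1)D}/\gamma$. Thus, with probability at least $1-\delta$, simultaneously for all such $\boldsymbol u$ and $\gamma$,

$$\mathrm{er}(\widehat H)\le\frac1t\left(D+\frac{p-1}{\gamma^2}+\frac{\sqrt{(p-1)D}}\gamma\right)+3\sqrt{\frac1t\ln\frac{2(t+1)}\delta}.$$

This is the margin bound (4) of [4] with 3 in place of 5.

The proof also gives information about data that are not independent. Lemma 1 was proved for any fixed data set presented in uniformly random order. For such data, the lowest score is still at most $M/t+3\sqrt{\Lambda/t}$, with probability at least $1-\delta/2$ over the order alone. Independence is needed only to turn that score into a bound on the risk.
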